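# The Critical Stepsize of Decentralized Low-Rank Matrix Completion with D-LMaFit

Claude

*Autonomous unpublished manuscript*

**Abstract** D-LMaFit, the decentralized matrix completion algorithm of Lin and Ling, determines its public matrix only up to a rotation. We ask for which stepsizes the agents can keep agreeing on this rotation. We consider noise-free data of rank $K$ and the mixing matrices $W$ and $(I+W)/2$. On every connected network, if the completion is locally identifiable, we prove local linear convergence for an explicit range of stepsizes that does not depend on the singular values of the data.

We then spread Gaussian data evenly over a $d$-dimensional torus of $L$ agents, with fixed local dimensions and more than $K$ randomly observed entries per column. If $K\ge2$ and $d\le3$, stability is first lost at a stepsize of order $L^{-(4-d)/(2d)}$, and we determine the limit distribution of this critical stepsize. If $K=1$ or $d\ge4$, the critical stepsize exceeds $L^{-\varepsilon}$ with high probability, for every $\varepsilon>0$. Changing one term of the algorithm gives a locally stable range that does not depend on the spectral gap.

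**Keywords** Decentralized algorithm · Matrix completion · Critical stepsize · Indefinite damping

**Mathematics Subject Classification** 90C26 · 65K10 · 60B20

## 1 Introduction

In D-LMaFit [8], agent $i$ approximates its block $D_i$ of a low-rank matrix by $X_iY_i$, where $X_i$ is its copy of a public matrix and $Y_i$ is private. The copies track the network average of $Z_iY_i^{\mathrm T}$, where $Z_i$ is the current completion of $D_i$. Lin and Ling analyze the privacy of this scheme. They examine its convergence by experiment, and find it sensitive to the stepsize $\alpha$.

At a solution, the tracking equation fixes $XX^{\mathrm T}$ but not $X$. Rotating all copies together changes nothing, and so the rotation may seem irrelevant. However, the copies can also rotate relative to one another. This paper asks: *for which stepsizes is their agreement on the rotation stable?*

Relative rotations travel through the network as weakly damped waves. An agent whose data are larger than average amplifies these waves, and one whose data are smaller damps them. The effects cancel on average. Their fluctuations nevertheless decide the stability of the algorithm, even when all columns have the same distribution.

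### 1.1 Our Contributions

Let $2\gamma$ be the spectral gap of $W$, and let $\alpha_c$ be the stepsize at which the exact factorization first loses stability. The data are noise-free, and the second mixing matrix is $(I+W)/2$, as in the experiments of [8].

Theorem 4.4 gives a lower bound on $\alpha_c$ on every connected network, under local identifiability. We know of no earlier convergence guarantee for D-LMaFit.

Our main result, Theorem 5.5, concerns a torus of $L$ agents that hold $P$ Gaussian columns in total, sampled as in Assumption 5.1. For $K\ge2$ and $d\le3$, it states that
$$\frac{\alpha_c}{\gamma\sqrt P}\ \longrightarrow\ A_{d,K}\quad\text{in distribution},$$
where $A_{d,K}$ is an explicit positive function of Gaussian matrices. The orders of $\alpha_c$ are therefore $L^{-3/2}$, $L^{-1/2}$ and $L^{-1/6}$ in dimensions one, two and three. For $K=1$ or $d\ge4$, there is no polynomial restriction on the stepsize.

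Proposition 4.5 traces the instability to one simplification in the design of the algorithm, and removes it. All these results are local. We do not prove convergence from a random initialization.

### 1.2 Related Work

D-LMaFit combines LMaFit [13] with the recursion of EXTRA [11]. For convex costs, EXTRA admits stepsizes independent of the spectral gap [6]. For nonconvex costs, small-stepsize guarantees are given in [1,10], and in [5] under orthogonality constraints. These are sufficient conditions for other local directions; the direction used by D-LMaFit is in general not a gradient. Particular unstable instances of EXTRA appear in [14], and the fragility of higher-order consensus on large networks is studied in [12]. None of these works gives the threshold for random data.

The closest precedent for our mechanism is due to Freitas and Zuazua [3]. They decide the stability of a string with small sign-changing damping by averaging the damping against each mode. Our damping is random, matrix-valued and of mean zero, and our estimates must be uniform in the size of the network. The critical dimension four comes from the power counting of Imry and Ma [4], although here the disorder does not break the symmetry. We also use the Birman–Schwinger principle and the noncommutative Khintchine inequality, which has been applied to weak random potentials in [2].

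**Notations** Operators act on stacked matrices with the Frobenius inner product, complexified when needed. A matrix $M\in\mathbb R^{L\times L}$ acts on the agent index, and $Q_0$ projects onto stacks that are constant across agents. The symbol $\dagger$ denotes the pseudo-inverse. The symbols $O_{\mathrm p}$ and $o_{\mathrm p}$ denote orders in probability.

## 2 Problem Statement

Let $W$ be a symmetric stochastic mixing matrix of a connected network, with $W\succ-I$. Put $M=(I-W)/2$. Let $\gamma$ be the smallest positive eigenvalue of $M$, and set
$$\eta=1-\|M\|>0,\qquad c=\sqrt\eta/2.$$
Agent $i$ observes the entries $\Omega_i$ of $D_i$, where $D=[D_1,\dots,D_L]\in\mathbb R^{N\times P}$. For $k\ge1$, D-LMaFit reads
$$Y_i^k=(X_i^k)^\dagger Z_i^{k-1},\qquad Z_i^k=P_{\Omega_i}D_i+P_{\Omega_i^c}(X_i^kY_i^k),\qquad g_i^k=X_i^k-Z_i^k(Y_i^k)^{\mathrm T},\tag{2.1}$$
$$X^{k+1}=(I-2M)X^k-\alpha g^k-u^k,\qquad u^{k+1}=u^k+MX^k.\tag{2.2}$$
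Starting (2.2) from $u^0=0$ and eliminating $u$ gives (4.1)–(4.2) of [8]. The state is $(X^k,u^k,Z^{k-1})$, subject to $Q_0u=0$ and $P_\Omega Z=P_\Omega D$.

Suppose that $D$ has rank $K<N$. Choose a factorization $D=X_*Y$ with $X_*\in\mathbb R^{N\times K}$ and $YY^{\mathrm T}=LI$, and define
$$\Pi=X_*X_*^\dagger,\qquad C_i=Y_iY_i^{\mathrm T},\qquad \mu=\max_i\|C_i\|.$$
The matrices $C_i$ average to $I$, so $\mu\ge1$. For every orthogonal $K\times K$ matrix $O$, the state
$$X_i=X_*O,\qquad u_i=\alpha X_*(C_i-I)O,\qquad Z=D$$
is a fixed point. We call these fixed points *exact*. They form a manifold of dimension $K(K-1)/2$, and their Jacobians are similar to one another.

**Assumption 2.1** *(Local identifiability)* For each column of $D$, the rows of $X_*$ at the observed positions have rank $K$. Moreover,
$$\rho:=\min_{\Pi\Delta=0,\ \|\Delta\|_F=1}\ \min_B\ \frac1L\|P_\Omega(\Delta Y+X_*B)\|_F^2>0 .$$

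Equivalently, $P_\Omega$ is injective on the tangent space at $D$ of the rank-$K$ matrices.

**Definition 2.2** A stepsize is *stable* if the Jacobian at an exact fixed point has the eigenvalue $1$ with algebraic multiplicity $K(K-1)/2$, and all other eigenvalues lie in the open unit disk. It is *unstable* if some eigenvalue lies outside the closed unit disk. The *critical stepsize* $\alpha_c$ is the supremum of all $a$ such that every $\alpha\in(0,a)$ is stable.

At a stable stepsize, every run that comes close enough to the exact fixed points converges linearly to one of them. Indeed, the coordinates transverse to this manifold contract in a suitable norm, and each step along the manifold is bounded by a constant times those coordinates.

## 3 Linearized D-LMaFit

### 3.1 Rotation and Completion Blocks

Define operators on stacks of $K\times K$ matrices by
$$(JE)_i=E_i^{\mathrm T},\qquad J_\pm=(I\pm J)/2,\qquad (HE)_i=E_i(C_i-I).$$
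The operator $H$ is Hermitian, and it satisfies $H\succeq-I$, $\|H\|\le\mu$ and $Q_0HQ_0=0$.

For $\Pi\Delta_i=0$, put $\mathcal Y_i\Delta_i=P_{\Omega_i^c}(\Delta_iY_i)$. Put also $R_i=P_{\Omega_i^c}\Pi P_{\Omega_i^c}$. Assumption 2.1 gives $0\preceq R_i\prec I$. For $|z|\ge1$, define block diagonal operators $S(z)$ and $S$ by
$$S_i(z)=\mathcal Y_i^*(I-R_i/z)^{-1}\mathcal Y_i,\qquad S=S(1).$$
For $z\ne1$ we always write
$$s=z-1,\qquad t=|s|,\qquad \psi(z,m)=s+2m+m/s .$$

**Lemma 3.1** *The Jacobian is block triangular, with a* rotation block *and a* completion block*. A number $z\ne1$ with $|z|\ge1$ is an eigenvalue of the rotation block if and only if*
$$F(z)=F_0(z)+\alpha JH,\qquad F_0(z)=\psi(z,M)+2\alpha J_+,\tag{3.1}$$
*is singular. It is an eigenvalue of the completion block if and only if $\psi(z,M)+\alpha(I-S(z))$ is singular. Furthermore,*
$$|\langle\Delta',S(z)\Delta\rangle|^2\le\langle\Delta',S\Delta'\rangle\langle\Delta,S\Delta\rangle,\tag{3.2}$$
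$$\langle\Delta_i,S_i\Delta_i\rangle=\|\Delta_iY_i\|_F^2-\min_B\|P_{\Omega_i}(\Delta_iY_i+X_*B)\|_F^2.\tag{3.3}$$

*Proof* Write the perturbation of $X_i$ as $X_*E_i+\Delta_i$ with $\Pi\Delta_i=0$. Let $\xi_i$ and $\xi_i^+$ be the perturbations of $Z_i^{k-1}$ and $Z_i^k$. Differentiating (2.1) gives $\delta Y_i=-E_iY_i+X_*^\dagger\xi_i$, and then
$$\xi_i^+=\mathcal Y_i\Delta_i+R_i\xi_i,$$
$$\delta g_i=X_*(E_i+C_iE_i^{\mathrm T})+\Delta_i-\xi_i^+Y_i^{\mathrm T}-X_*Y_i\xi_i^{\mathrm T}(X_*^\dagger)^{\mathrm T}.$$
Hence $\Delta$, $\xi$ and $(I-\Pi)\delta u$ evolve independently of $E$ and $v=X_*^\dagger\delta u$. They form the completion block. The remaining diagonal block is
$$E^+=E-(2M+2\alpha J_++\alpha JH)E-v,\qquad v^+=v+ME,\qquad Q_0v=0.\tag{3.4}$$
For an eigenvector of (3.4), $v=ME/s$. For an eigenvector of the completion block, $\xi_i^+=(I-R_i/z)^{-1}\mathcal Y_i\Delta_i$, and the dual variable is $M\Delta/s$. Substitution gives the two criteria.

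Inequality (3.2) follows from the Cauchy–Schwarz inequality and $|1-r/z|\ge1-r$ for $0\le r<1$. For (3.3), let $a=\Delta_iY_i$ and $w=X_*B$, which are orthogonal. Then
$$\|a\|^2-\|P_{\Omega_i}(a+w)\|^2=\max_{P_{\Omega_i}\xi=0}\{2\langle\xi,a+w\rangle-\|\xi\|^2-\|w\|^2\}.$$
Maximize first over $w$, and then over $\xi$. ∎

The rotation block does not depend on the sampling. Neither block depends on the singular values of $D$.

### 3.2 The Unperturbed Recursion

**Lemma 3.2** *If $|z|\ge1$, $z\ne1$, $0\le m\le1-\eta$ and $0\le\beta\le\eta/2$, then*
$$|\psi(z,m)+\beta|^2\ge(\beta+cm)^2+c^2(t-m/t)^2 .$$

*Proof* Write $s=te^{\mathrm i\theta}$ and $y=(t-m/t)^2$. The condition $|z|\ge1$ means $\cos\theta\ge-t/2$. We have
$$\operatorname{Re}\psi=(t+m/t)\cos\theta+2m,\qquad |\psi|^2=y+4m\cos^2\theta+4m(t+m/t)\cos\theta+4m^2.$$
Both expressions increase with $\cos\theta$ on this range. Therefore
$$\operatorname{Re}\psi\ge(3m-t^2)/2,\qquad |\psi|^2\ge(1-m)y+m^3/t^2.$$
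Since $y\ge t^2-2m$ and $\beta\le\eta/2$,
$$|\psi+\beta|^2\ge\beta^2+\beta m+\eta y/2+m^3/t^2.$$
Finally, $\eta y/4+m^3/t^2\ge\eta m^2/4$. The second term on the left suffices when $t^2\le4m$, and the first suffices otherwise. ∎

We repeatedly use the following *small-gain test*. Let $G\succ0$ commute with a normal operator $F_0$, and suppose that $|F_0|\succeq bG^{-1}$ and $\|G^{1/2}BG^{1/2}\|\le b'<b$. By a Neumann series, $F_0+B$ is invertible, and
$$\|G^{-1/2}(F_0+B)^{-1}G^{-1/2}\|\le1/(b-b').$$

## 4 Stability on General Networks

### 4.1 Three Exclusion Lemmas

The first lemma treats positive local operators.

**Lemma 4.1** *Let $A$ be Hermitian with $0\preceq\alpha A\preceq\beta I$, where $0<\beta\le\eta/2$. Let $S(z)$ be as above, or identically zero. If $cM+\alpha(A-S)\succ0$, then $\psi(z,M)+\alpha(A-S(z))$ is invertible for $|z|\ge1$, $z\ne1$. Also, $Q_0(A-S)Q_0$ is invertible on constant stacks.*

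*Proof* Write the operator as $(\psi+\beta)-B(z)$, where $B(z)=\beta-\alpha A+\alpha S(z)$. Inequality (3.2) holds with $B$ in place of $S$, and $B(1)\prec\beta+cM$. Apply Lemma 3.2 and the small-gain test with $G=(\beta+cM)^{-1}$. The last claim holds because $M$ vanishes on constant stacks. ∎

An eigenvector for $z=1$ has a constant primal part, annihilated by the averaged local operator. The last claim therefore excludes $z=1$. Taking $A=I$, all eigenvalues of the completion block lie in the open unit disk whenever $\alpha\le\eta/2$ and
$$cM+\alpha(I-S)\succ0.\tag{4.1}$$

The second lemma treats low frequencies of the rotation block. Define
$$G_*=\sqrt\gamma\,(M+\gamma)^{-1},\qquad\Theta=\|G_*^{1/2}HG_*^{1/2}\|.$$

**Lemma 4.2** *Suppose that $\alpha\le\eta/4$ and $10\alpha\Theta\le c$. Then $F(z)$ is invertible for $|z|\ge1$ and $0<t^2\le\gamma/2$. The eigenvalue $1$ of (3.4) has algebraic multiplicity $K(K-1)/2$.*

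*Proof* Let $G=Q_0/t+tM^\dagger$. Lemma 3.2 gives $|F_0|\succeq(c/2)G^{-1}$. We have $M^\dagger\preceq2\gamma^{-1/2}G_*$ and $Q_0\preceq\gamma^{1/2}G_*$, so $\|(M^\dagger)^{1/2}HQ_0\|\le\sqrt2\,\Theta$. Since $Q_0HQ_0=0$,
$$\|G^{1/2}HG^{1/2}\|\le(2t\gamma^{-1/2}+2\sqrt2)\Theta\le3\sqrt2\,\Theta .$$
The small-gain test applies.

The eigenvectors of (3.4) for $z=1$ have $E$ constant and skew-symmetric, and $v=-\alpha JHE$. Suppose that $(E',v')$ is a generalized eigenvector above $(E,v)$. The second equation gives $E'=-\alpha M^\dagger JHE$ up to a constant. Applying $J_-Q_0$ to the first equation gives
$$E=\alpha^2J_-Q_0JHM^\dagger JHE.$$
As $2\alpha^2\Theta^2<1$, this forces $E=0$. ∎

The third lemma is the key to the remaining frequencies. For $\sigma>0$, let
$$T_\sigma=\int_0^\infty e^{-2\sigma x}e^{-xM}He^{-xM}\,dx,\qquad\text{so that}\qquad (M+\sigma)T_\sigma+T_\sigma(M+\sigma)=H.\tag{4.2}$$
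The norm of $T_\sigma$ measures the heterogeneity that survives diffusion through the network.

**Lemma 4.3** *If $\alpha\mu^2\le\eta/20$ and $\alpha\|T_\sigma\|\le1/20$, then $F(z)$ is invertible for $|z|=1$ and $t^2\ge\sigma$.*

*Proof* If $t\ge1$, Lemma 3.2 gives $|F_0|\succeq c/2>\alpha\mu$, which suffices. Let $t<1$, and suppose that $Fx=0$ with $\|x\|=1$. Put $x_+=J_+x$, $y=J_-x$ and $\nu=\|x_+\|$.

*Step 1: Energy identity.* On the unit circle,
$$\operatorname{Re}\psi=(3m-t^2)/2,\qquad \operatorname{Im}\psi=(1-m/t^2)\operatorname{Im}s,$$
and $|\operatorname{Im}s|\ge\sqrt3t/2$ because $t<1$. Also,
$$\langle x,JHx\rangle=\langle x_+,Hx_+\rangle-\langle y,Hy\rangle+2\mathrm i\operatorname{Im}\langle x_+,Hy\rangle .$$
The imaginary part of $\langle x,Fx\rangle=0$ gives $\langle x,Mx\rangle\ge t^2-(4/\sqrt3)\alpha\mu t\nu$. The real part, together with $H\succeq-I$, then gives
$$t^2+\alpha\nu^2\le2\sqrt3\,\alpha\mu t\nu+\alpha\langle y,Hy\rangle.\tag{4.3}$$

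*Step 2: A second multiplier.* Put $\Lambda=M+\sigma$, $T=J_-T_\sigma J_-$, $H_-=J_-HJ_-$ and $\tau=\|T_\sigma\|$. Then $H_-=\Lambda T+T\Lambda$. Let $w=s/(1+2s)$, which satisfies $|w|\le t$ and $|\operatorname{Re}w|\le3t^2/2$. The skew part of $Fx=0$ reads
$$\Lambda y=(\sigma-ws)y+\alpha w\,(H_-y+J_-Hx_+).\tag{4.4}$$
In particular, $\|\Lambda y\|\le2t^2+\alpha\mu t$.

The number $b=\langle Ty,H_-y\rangle$ satisfies $|b|\le\tau\mu$. It also equals $\langle Ty,\Lambda Ty\rangle+\langle T^2y,\Lambda y\rangle$, whose first term is real. Hence $|\operatorname{Im}b|\le\tau^2\|\Lambda y\|$. Inserting (4.4) into $\langle y,Hy\rangle=2\operatorname{Re}\langle Ty,\Lambda y\rangle$, we obtain
$$\alpha\langle y,Hy\rangle\le\big[4\alpha\tau+3\alpha^2\tau\mu+2\alpha^2\tau^2(2t+\alpha\mu)\big]t^2+2\alpha^2\tau\mu t\nu\le\frac{t^2}4+\frac{\alpha\mu t\nu}{10}.$$

*Step 3: Contradiction.* By (4.3),
$$t^2+\alpha\nu^2\le t^2/4+4\alpha\mu t\nu\le t^2/4+\alpha\nu^2+4\alpha\mu^2t^2 .$$
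This is impossible, since $4\alpha\mu^2\le1/5$. ∎

### 4.2 Local Convergence

**Theorem 4.4** *Under Assumption 2.1, a stepsize $\alpha>0$ is stable if it satisfies (4.1) and*
$$\alpha\le\min\Big\{\frac{\eta}{20\mu^2},\ \frac{\sqrt\eta}{70\|T_{\gamma/2}\|}\Big\}.\tag{4.5}$$
*For $K=1$, condition (4.5) can be replaced by $\alpha\le\eta/(4\mu)$. In all cases,*
$$\alpha_c\ge\min\Big\{\frac{\eta}{20\mu^2},\ \frac{\sqrt\eta\,\gamma\rho}{70\mu}\Big\}.$$

*Proof* Condition (4.1) handles the completion block. For $K=1$, the rotation block is covered by Lemma 4.1 with $A=\operatorname{diag}(1+C_i)$ and $S=0$.

In general, put $\Lambda=M+\gamma/2$. By (4.2),
$$\Theta\le\sqrt\gamma\,\|\Lambda^{-1/2}H\Lambda^{-1/2}\|\le2\sqrt3\,\|T_{\gamma/2}\|.$$
Thus (4.5) implies the hypotheses of Lemmas 4.2 and 4.3, for $\alpha$ and for every smaller stepsize. When $t^2\ge\gamma/2$ we have $|F_0|\succeq c\gamma/2$, so the rotation block is stable for all sufficiently small stepsizes. Its eigenvalues depend continuously on the stepsize. The two lemmas prevent any of them from reaching the unit circle within the range (4.5).

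For the last claim, (4.2) gives $\|T_{\gamma/2}\|\le\mu/\gamma$. Split $\Delta=\Delta_0+\Delta_1$ with $\Delta_0=Q_0\Delta$. By (3.3), $0\preceq S\preceq\mu I$ and $Q_0SQ_0\preceq(1-\rho)Q_0$. Therefore
$$\langle\Delta,S\Delta\rangle\le(1-\rho^2)\|\Delta_0\|^2+(1+1/\rho)\mu\|\Delta_1\|^2.$$
It follows that (4.1) holds for $\alpha\le c\gamma\rho/(2\mu)$. ∎

### 4.3 A Modified Update

The direction $g_i$ in (2.1) comes from Lemma 3.1 of [8], which drops the factor involving $YY^{\mathrm T}$ from the update of $X$. This is harmless in the centralized algorithm. Restoring the factor locally turns $g_i$ into the ordinary partial gradient of $\frac12\|X_iY_i-Z_i\|_F^2$.

**Proposition 4.5** *Replace $g_i$ by $(X_iY_i-Z_i)Y_i^{\mathrm T}$. Under Assumption 2.1, for $0<\alpha\le\eta/(2\mu)$, every run that comes close enough to the state $X_i=X_*$, $u=0$, $Z=D$ converges linearly to an exact factorization of $D$.*

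*Proof* The states $X_i=X_*G$, $u=0$, $Z=D$ with $G$ invertible form a manifold of fixed points of dimension $K^2$. Now $\delta g_i=(\Delta_iY_i+\Pi\xi_i-\xi_i^+)Y_i^{\mathrm T}$ does not contain $E_i$. The rotation block is therefore (3.4) with $\alpha=0$. It has the eigenvalue $1$ with multiplicity $K^2$, and its other eigenvalues have modulus $\sqrt{1-m}$, where $m$ is a positive eigenvalue of $M$.

For the completion block, use Lemma 4.1 with $(A\Delta)_i=\Delta_iC_i$ and $\beta=\alpha\mu$. By (3.3), $A-S$ is positive semidefinite, and it is positive definite on constant stacks. Thus $cM+\alpha(A-S)\succ0$. ∎

## 5 Topology-Dependent Critical Stepsize

### 5.1 Random Data on a Torus

**Assumption 5.1** The integers $d,q\ge1$ and $1\le K<r\le N$ are fixed, and $n\to\infty$.

1. The network is the torus $\mathbb Z_n^d$, so $L=n^d$. Each agent gives weight $1/(2d+1)$ to itself and to each neighbor.
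2. We have $D=UV^{\mathrm T}$. The matrix $U\in\mathbb R^{N\times K}$ is fixed and has nonzero $K\times K$ minors. The matrix $V\in\mathbb R^{P\times K}$ has independent standard normal entries. Each agent holds $q$ columns, so $P=qL$.
3. Each column is observed on an independent, uniformly random set of $r$ rows.

The Gaussian factors in the experiments of [8] satisfy Part 2 after conditioning on the left factor. Part 3 prevents undetermined columns as $P$ grows.

The eigenvectors of $M$ are $e_k(j)=L^{-1/2}e^{2\pi\mathrm i k\cdot j/n}$, where $k$ has integer coordinates in $(-n/2,n/2]$. Their eigenvalues are
$$m_k=\frac1{2d+1}\sum_{a=1}^d\big(1-\cos(2\pi k_a/n)\big).$$
Thus $\gamma\asymp n^{-2}$, $m_k\asymp\gamma|k|^2$ and $\eta\ge1/(2d+1)$. For fixed $k$, $m_k=\gamma|k|^2+O(\gamma^2)$. The quantity $h=L^{-1}\operatorname{tr}M^\dagger$ has order $n$, $\log n$ and $1$ for $d=1$, $2$ and $3$, respectively.

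Let $V_i$ consist of the rows of $V$ that belong to agent $i$. Put $b_i=V_i^{\mathrm T}V_i/q-I$, let $\bar b$ be the average of the $b_i$, and put $\bar B=I+\bar b$. We may take $Y=(q\bar B)^{-1/2}V^{\mathrm T}$, and then
$$C_i-I=\bar B^{-1/2}(b_i-\bar b)\bar B^{-1/2}.\tag{5.1}$$
We have $\bar b=O_{\mathrm p}(L^{-1/2})$ and $\mu=O_{\mathrm p}(\log L)$. The event $\mathcal A=\{\|\bar B^{-1}\|\le2\}$ has probability tending to one.

### 5.2 The Limit Variable

Let $K\ge2$. A *GOE matrix* here is a real symmetric $K\times K$ matrix whose entries on and above the diagonal are independent centered normals, with variance $2$ on the diagonal and $1$ above it. For each pair $\pm k\in\mathbb Z^d\setminus\{0\}$, take two new independent GOE matrices and set
$$\Gamma_{\pm k}=(\Gamma_k'\pm\mathrm i\Gamma_k'')/\sqrt2.$$
For an integer $\ell\ge1$, the *shell* $\ell$ is $\{k\in\mathbb Z^d:|k|^2=\ell\}$. On families $(E_k)$ of complex skew-symmetric matrices indexed by a nonempty shell, define the Hermitian operator
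$$(\mathcal G_\ell E)_k=\frac12\sum_{k'\ne k}\big(\Gamma_{k-k'}E_{k'}+E_{k'}\Gamma_{k-k'}\big).$$
It has trace zero and is almost surely nonzero, so $\lambda_{\max}(\mathcal G_\ell)>0$. Define
$$A_{d,K}=\inf_\ell\ \frac{\ell}{\lambda_{\max}(\mathcal G_\ell)},\tag{5.2}$$
where the infimum runs over nonempty shells.

Let $Q_\ell$ project onto the modes in shell $\ell$. Let $\mathcal G^n_\ell$ be the compression of $\sqrt P\,H$ to the range of $J_-Q_\ell$, written in the basis $e_k$. By (5.1) and the central limit theorem, any finite collection of the $\mathcal G_\ell^n$ converges jointly in distribution to the corresponding $\mathcal G_\ell$.

### 5.3 Preliminaries

We use two known inequalities, for even $p\ge2$. The noncommutative Khintchine inequality [9] states that, for Hermitian $A_i$ and independent random signs $\epsilon_i$,
$$\mathbb E\operatorname{tr}\Big(\sum\epsilon_iA_i\Big)^p\le C_p\operatorname{tr}\Big(\sum A_i^2\Big)^{p/2}.$$
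The Lieb–Thirring inequality [7] states that $\operatorname{tr}(BAB)^{p/2}\le\operatorname{tr}(B^pA^{p/2})$ for $A,B\succeq0$.

**Lemma 5.2** *Let $G\succeq0$ be a function of $M$, and let $p\ge2$ be even. Then*
$$\mathbb E\big[1_{\mathcal A}\|G^{1/2}HG^{1/2}\|\big]\le C_p\,(L^{-1}\operatorname{tr}G)^{1/2}(\operatorname{tr}G^{p/2})^{1/p},$$
*where the traces are taken on $\mathbb R^L$. The same bound holds if $H$ is replaced by a block diagonal operator with i.i.d. centered blocks whose fixed distribution has all moments.*

*Proof* First consider $\operatorname{diag}(v)$ with i.i.d. centered scalars $v_i$. Let $a_i$ be the columns of $G^{1/2}$. By translation invariance, $\|a_i\|^2=g:=L^{-1}\operatorname{tr}G$. Symmetrization and the two inequalities give
$$\mathbb E\operatorname{tr}\Big(\sum v_ia_ia_i^{\mathrm T}\Big)^p\le C_p\,g^{p/2}\,\mathbb E\operatorname{tr}\big(G^{1/2}\operatorname{diag}(v_i^2)G^{1/2}\big)^{p/2}\le C_p\,g^{p/2}\,\mathbb E|v_1|^p\operatorname{tr}G^{p/2}.$$
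For blocks, apply this to each entry. In (5.1), multiplication by $\bar B^{-1/2}$ commutes with $G$ and is bounded on $\mathcal A$. The term with $\bar b$ is the average of the translates of the term with $b_i$, so its norm is no larger. ∎

**Lemma 5.3** *The following hold for every $\varepsilon>0$.*

1. *With probability tending to one, Assumption 2.1 holds, and (4.1) holds for all $0<\alpha\le L^{-\varepsilon}$.*
2. *If $d\le3$, then $\Theta=O_{\mathrm p}(\sqrt h)$, and $\mathbb E[1_{\mathcal A}\|T_{b\gamma}\|]\le Cb^{-1/16}/(\gamma\sqrt P)$ for all $b\ge1/2$.*
3. *If $d\ge4$, then $\|T_{\gamma/2}\|=O_{\mathrm p}(L^\varepsilon)$.*

*Proof* 1. The first condition in Assumption 2.1 follows from the condition on the minors of $U$. By (3.3), $S=\mathcal BS^0\mathcal B$, where $\mathcal B\Delta=\Delta\bar B^{-1/2}$ and the blocks $S_i^0$ are i.i.d. with all moments.

We claim that $\mathbb ES_i^0\preceq(1-\rho_0)I$ for a constant $\rho_0>0$. Otherwise, (3.3) yields a nonzero vector orthogonal to the range of $U$ that agrees, on each set of $r$ rows, with a vector in that range. Two such sets that share $r-1\ge K$ rows determine the same vector of the range. All these vectors therefore coincide, which is a contradiction.

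Take $\alpha=L^{-\varepsilon}$, assuming without loss of generality that $\varepsilon\le2/d$. Let $G=(M+\alpha)^{-1}$. Summing over one coordinate of $k$ gives $L^{-1}\operatorname{tr}G\le C\alpha^{-1/2}$. Lemma 5.2 with $p>4/\varepsilon$ then gives
$$\alpha\|G^{1/2}(S^0-\mathbb ES^0)G^{1/2}\|=O_{\mathrm p}(\alpha^{1/4}L^{1/p})=o_{\mathrm p}(1).$$
Since $\mathcal B\to I$ and $\mathcal B$ commutes with $M$, (4.1) follows. It implies $\rho>0$. It also passes to smaller stepsizes, by taking convex combinations with $cM\succeq0$.

2. We have $L^{-1}\operatorname{tr}G_*\le C\sqrt\gamma\,h$ and $\operatorname{tr}G_*^2\le C/\gamma$. Lemma 5.2 with $p=4$ bounds $\Theta$. Next,
$$\operatorname{tr}e^{-2xM}\le\min\{L,\ C(1+(\gamma x)^{-d/2})\}.\tag{5.3}$$
Lemma 5.2 with $G=e^{-2xM}$ and $p=8$ bounds the expected norm of the integrand in (4.2), on $\mathcal A$, by
$$CL^{-1/2}e^{-2b\gamma x}\big(1+(\gamma x)^{-15/16}\big).$$
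Integrating over $x$ proves the claim.

3. For general $p$, Lemma 5.2 and (5.3) bound that expected norm by
$$C_pL^{1/p}e^{-\gamma x}\min\{1,\ L^{-1/2}+x^{-d/4}\}.$$
For $d\ge4$, the integral is $O(L^{1/p}\log L)$. ∎

The next lemma reduces each resonance to a matrix of fixed size. Let $K\ge2$ and $d\le3$. Fix $0<a_0<a_1$, and define
$$\bar\alpha=\begin{cases}L^{-1/2}/\log L,&d=1,\\ (\log L)^{-2},&d=2,\\ a_1\gamma\sqrt P,&d=3,\end{cases}\qquad \vartheta=\frac{\alpha}{\sqrt P},\qquad \kappa=\frac{\alpha^2h}q .$$
Uniformly for $a_0\gamma\sqrt P\le\alpha\le\bar\alpha$, we have $\kappa\to0$ and $a_0\gamma\le\vartheta=o(\sqrt\gamma)$. Moreover, $\kappa\sqrt\gamma$ is $o(\vartheta)$ for $d\le2$ and $O(\vartheta)$ for $d=3$.

**Lemma 5.4** *Fix $\ell\ge1$. With probability tending to one, the following holds for all $\alpha$ in this range and all $|z|\ge1$ with $|t^2/\gamma-\ell|\le1/2$. If shell $\ell$ is empty, $F(z)$ is invertible. Otherwise, $F(z)$ is singular if and only if*
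$$\big(\psi(z,\ell\gamma)+\kappa s\big)I-\vartheta\big(\mathcal G_\ell^n+\mathcal E(z,\alpha)\big)\tag{5.4}$$
*is singular. Here $\mathcal E$ is analytic in $z$, and $\sup\|\mathcal E\|=o_{\mathrm p}(1)$.*

*Proof* All estimates below are uniform in $z$ and $\alpha$.

*Step 1: Eliminating the other shells.* Modes outside shell $\ell$ satisfy $|m_k-t^2|\ge c_\ell(m_k+\gamma)$ for large $n$. On these modes, Lemma 3.2 gives $|F_0|\succeq c_\ell'G_*^{-1}$. Also, $\alpha\Theta=O_{\mathrm p}(\sqrt\kappa)=o_{\mathrm p}(1)$. By the small-gain test, the compression $F_\perp$ of $F$ to these modes is invertible. This settles the case of an empty shell.

Otherwise, the Schur complement on the shell is
$$F_0Q_\ell+\alpha Q_\ell JHQ_\ell-\alpha^2\Sigma,\qquad \Sigma=Q_\ell JHF_\perp^{-1}JHQ_\ell .$$
Since $\|G_*^{1/2}HQ_\ell\|\le C\gamma^{1/4}\Theta$, we have $\alpha^2\Sigma=O_{\mathrm p}(\kappa\sqrt\gamma)$. By the central limit theorem, $\alpha Q_\ell JHQ_\ell=O_{\mathrm p}(\vartheta)$.

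*Step 2: Eliminating the symmetric part.* On symmetric matrices, $|F_0|\succeq2\alpha=2\vartheta\sqrt P$. We may therefore take a second Schur complement, which changes the skew block by $O_{\mathrm p}(\vartheta^2/\alpha)=o_{\mathrm p}(\vartheta)$. The skew block of $\alpha Q_\ell JHQ_\ell$ is $-\vartheta\mathcal G_\ell^n$. Replacing $m_k$ by $\ell\gamma$ in $\psi$ costs $O(\gamma^{3/2})=o(\vartheta)$.

For $d\le2$, both $\alpha^2\Sigma$ and $\kappa s$ are $o_{\mathrm p}(\vartheta)$, and the proof is complete.

*Step 3: The second-order term for $d=3$.* Now $h\asymp1$ and $\alpha^2\sqrt\gamma\asymp\vartheta$. It remains to prove that the skew block of $\Sigma$ is $-(h/q)sI+o_{\mathrm p}(\sqrt\gamma)$.

By the resolvent identity, replacing $F_\perp^{-1}$ by the inverse of $F_0$ on the same modes changes $\Sigma$ by $O_{\mathrm p}(\alpha\Theta^3\sqrt\gamma)=o_{\mathrm p}(\sqrt\gamma)$. On modes with $m_k>\sqrt\gamma$, we have $F_0^{-1}=(s/m_k)(1+o(1))$. On the remaining modes, both the restricted inverse and $sM^\dagger$ are bounded by $CG'$, where $G'=G_*1_{\{M\le\sqrt\gamma\}}$. Since $L^{-1}\operatorname{tr}G'=O(\gamma^{3/4})$, Lemma 5.2 with $p=4$ gives $\|G'^{1/2}HG'^{1/2}\|=O_{\mathrm p}(\gamma^{1/8})$. These modes thus contribute $o_{\mathrm p}(\sqrt\gamma)$, and
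$$\Sigma=s\,Q_\ell JHM^\dagger JHQ_\ell+o_{\mathrm p}(\sqrt\gamma).$$

In this product we may replace $C_i-I$ by $b_i$, with error $o_{\mathrm p}(1)$. This follows from (5.1), because $\bar B\to I$, $\|(M^\dagger)^{1/2}HQ_\ell\|=O_{\mathrm p}(1)$ and $\|\bar b\|\gamma^{-1/2}=o_{\mathrm p}(1)$. The $(k,k')$ block of the resulting operator is
$$E\mapsto\sum_{i,j}\overline{e_k(i)}\,e_{k'}(j)\,M^\dagger_{ij}\,b_iEb_j .$$
The terms with $i\ne j$ have mean zero, and their sum has second moment $O(L^{-2}\operatorname{tr}(M^\dagger)^2)=O(n^{-2})$. The terms with $i=j$ sum to $h1_{\{k=k'\}}\mathbb E[b_1Eb_1]+o_{\mathrm p}(1)$. Finally,
$$\mathbb E[b_1Eb_1]=(E^{\mathrm T}+\operatorname{tr}(E)I)/q,$$
which equals $-E/q$ for skew-symmetric $E$. ∎

### 5.4 Main Results

**Theorem 5.5** *Let Assumption 5.1 hold, and let $0<\varepsilon<1/2$.*

1. *If $K\ge2$ and $d\le3$, then $0<A_{d,K}<\infty$ almost surely, and*
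$$\frac{\alpha_c}{\gamma\sqrt P}\longrightarrow A_{d,K}\quad\text{in distribution}.$$
*With probability tending to one, every stepsize in $[(1+\varepsilon)\alpha_c,\ \alpha_c/\varepsilon]$ is unstable. The right endpoint can be replaced by $L^{-1/2}/\log L$ for $d=1$, and by $(\log L)^{-2}$ for $d=2$.*
2. *If $K=1$ or $d\ge4$, then $\Pr(\alpha_c\ge L^{-\varepsilon})\to1$.*

*Proof* Statement 2 follows from Theorem 4.4, Lemma 5.3 and $\mu=O_{\mathrm p}(\log L)$.

Now let $K\ge2$ and $d\le3$, and write $a_c=\alpha_c/(\gamma\sqrt P)$. The same results show that $1/a_c=O_{\mathrm p}(1)$. For an integer $\ell_0\ge1$, define
$$A^n=\min_{\ell\le\ell_0}\ \ell/\lambda_{\max}(\mathcal G_\ell^n).$$
Fix $\delta>0$, and make the following choices in order. Each fails with limiting probability at most $\delta$.

- Choose $a_1$ so that $1/\lambda_{\max}(\mathcal G_1^n)\le\varepsilon a_1/2$. Then $A^n\le\varepsilon a_1/2$ for every $\ell_0$.
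- Choose $\ell_0$ so large that $a_1\gamma\sqrt P\,\|T_{\ell_0\gamma}\|\le1/20$. Lemma 5.3 permits every sufficiently large $\ell_0$.
- Choose $a_0$ so that $a_0\le\min\{a_c,A^n\}$.

*Part I: Proof of stability.* Suppose that $a_c\le(1-\varepsilon)A^n$. By Lemma 5.3 with exponent $1/7$, the completion block is stable at $\alpha=\alpha_c$. By continuity, the rotation block then has an eigenvalue $z$ on the unit circle, in addition to its $K(K-1)/2$ neutral eigenvalues.

Lemma 4.2 excludes $t^2\le\gamma/2$, including $z=1$. Lemma 4.3 excludes $t^2\ge\ell_0\gamma$. Thus (5.4) is singular for some $\ell\le\ell_0$, and some unit vector $x$ satisfies
$$\psi(z,\ell\gamma)+\kappa s=\vartheta\langle x,(\mathcal G_\ell^n+\mathcal E)x\rangle .$$
Here $\vartheta=a_c\gamma\le a_1\gamma$, so $|\psi(z,\ell\gamma)|=O_{\mathrm p}(\gamma)$. Lemma 3.2 gives $t^2=\ell\gamma(1+o_{\mathrm p}(1))$. The real part of the left side is therefore
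$$\frac{3\ell\gamma-t^2}2-\frac{\kappa t^2}2=\ell\gamma(1+o_{\mathrm p}(1)).$$
It follows that $a_c\lambda_{\max}(\mathcal G^n_\ell)\ge\ell-o_{\mathrm p}(1)$. This contradicts $a_c\le(1-\varepsilon)A^n$, except on an event of vanishing probability.

*Part II: Proof of instability.* Let $(1+\varepsilon)A^n\gamma\sqrt P\le\alpha\le\bar\alpha$. Choose $\ell$ attaining $A^n$, and put $m=\ell\gamma$ and $\lambda=\lambda_{\max}(\mathcal G_\ell^n)$. Then $\vartheta\lambda\ge(1+\varepsilon)m$, and $\lambda$ is bounded away from zero and infinity by our choices.

For $|\zeta|=O(\vartheta)=o(\sqrt\gamma)$, the equation $\psi(z,m)+\kappa s=\zeta$ has the analytic solution
$$s(\zeta)=\frac{\zeta-2m+\mathrm i\sqrt{4(1+\kappa)m-(\zeta-2m)^2}}{2(1+\kappa)} .$$
It satisfies $t^2=m(1+o(1))$ and
$$|z|^2-1=2\operatorname{Re}s+t^2=\operatorname{Re}\zeta-m+o(\vartheta).$$
Put $\varrho=\varepsilon\lambda/(2+2\varepsilon)$. On the disk $|\zeta/\vartheta-\lambda|\le\varrho$, we have $\operatorname{Re}\zeta-m\ge\vartheta\varrho$. Hence $|z|>1$ throughout this disk, and Lemma 5.4 applies there.

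Let $f$ be the size of $\mathcal G_\ell^n$. Some circle centered at $\lambda$, of radius at most $\varrho$, stays at distance at least $\varrho/(4f)$ from the spectrum of $\mathcal G_\ell^n$. With probability tending to one, $\|(\zeta/\vartheta-\mathcal G_\ell^n)^{-1}\mathcal E\|<1$ on this circle, simultaneously for all the stepsizes considered. The determinants of $\zeta/\vartheta-\mathcal G_\ell^n$ and $\zeta/\vartheta-\mathcal G_\ell^n-\mathcal E$ then have the same winding number. The first vanishes at the center, so the second has a zero inside. This zero gives an eigenvalue with $|z|>1$.

*Part III: Passage to the limit.* For every sufficiently large $\ell_0$, Parts I and II give
$$\limsup_n\Pr\big(|a_c/A^n-1|>\varepsilon\big)\le3\delta .$$
As $n\to\infty$, $A^n$ converges in distribution to the minimum in (5.2) over $\ell\le\ell_0$. These minima decrease to $A_{d,K}$. Since $\varepsilon$ and $\delta$ are arbitrary, $a_c\to A_{d,K}$ in distribution.

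The limit is finite because $\lambda_{\max}(\mathcal G_1)>0$, and it is positive because $1/a_c=O_{\mathrm p}(1)$. The stated intervals of instability follow from Parts I and II, applied with $\varepsilon/4$ in place of $\varepsilon$. ∎

**Corollary 5.6** *On a ring with $K=2$, for every $a>0$,*
$$\Pr\big(\alpha_c>a\gamma\sqrt P\big)\longrightarrow\prod_{k=1}^\infty\big(1-e^{-k^4/a^2}\big).$$

*Proof* The shells are $\{k,-k\}$. For $2\times2$ matrices, with $\Gamma$ symmetric and $E$ skew-symmetric, $\Gamma E+E\Gamma=\operatorname{tr}(\Gamma)E$. Hence $\lambda_{\max}(\mathcal G_{k^2})=|\operatorname{tr}\Gamma_{2k}|/2$. The squares of these variables are independent and exponential with mean one. ∎

**Remark 5.7** The instability concerns the public matrices. With noise-free data, the products $X_iY_i$ might remain correct while the copies $X_i$ oscillate. A nondegenerate residual rules this out, as follows.

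Let $D$ be arbitrary, and consider a run with bounded $X_i^k,Y_i^k$ and with $X_i^kY_i^k\to\hat X\hat Y_i$ for all $i$. Suppose that the limits have rank $K$, and so do the matrices
$$N_i=(I-\hat X\hat X^\dagger)P_{\Omega_i}(D_i-\hat X\hat Y_i)\hat Y_i^{\mathrm T}.$$
Then $X_i^k=\hat XG_i^k+o(1)$ and $Y_i^k=(G_i^k)^{-1}\hat Y_i+o(1)$, with $G_i^k$ and its inverse bounded. Eliminate $u$ from (2.2) and apply $I-\hat X\hat X^\dagger$. This gives
$$N_i\big[(G_i^k)^{-\mathrm T}-(G_i^{k-1})^{-\mathrm T}\big]\to0.$$
Hence $X^k-X^{k-1}\to0$ and $g^k-g^{k-1}\to0$, and then $MX^k\to0$. Convergence of the outputs thus requires agreement on the rotation. By continuity of eigenvalues, an unstable stepsize remains unstable at nearby fixed points of slightly perturbed data.

## 6 Numerical Illustration

The figures in this section are evaluations of the limit law. We ran no simulations, and we prove no finite-size error bound.

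The median of the law in Corollary 5.6 is about $1.20$. With $q=40$ columns per agent, as in [8], the predicted median of $\alpha_c$ on a ring with $K=2$ is as follows.

| $L$ | $\gamma$ | $1.20\,\gamma\sqrt P$ |
|---|---|---|
| 50 | $2.6\times10^{-3}$ | $0.14$ |
| 500 | $2.6\times10^{-5}$ | $0.0045$ |

The experiments in [8] use $K=4$ and a well-connected graph of 50 agents, for which $\alpha=0.4$ performs best. Theorem 5.5 shows that a stepsize tuned in this way has no counterpart independent of $L$ below which all stepsizes are stable on large rings and grids.

## 7 Conclusion

For ranks of two or more, the agents of D-LMaFit must agree on a rotation that does not affect the completed matrix. For Gaussian data on tori of dimension at most three, this agreement sets the critical stepsize at order $\gamma\sqrt P$, with the limit law (5.2). The polynomial restriction disappears in dimension four, in rank one, and when the local partial gradient is restored.

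We have not determined the precise order of $\alpha_c$ for $d\ge4$, the stability of stepsizes beyond the intervals in Theorem 5.5, or the nonlinear behavior after stability is lost.
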